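\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathrm E}
\newcommand{\tE}{\tilde{\mathrm E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Exact Asymptotics of the Bayes Error for\\ Heavy-Tailed Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rong and Solo found the asymptotics of the Bhattacharyya bound for classifying two renewal processes with regularly varying inter-event times. We find the asymptotics of the error probability itself, including the constant, for any number of classes and under a weaker tail condition. For two different tail indices, the error decays with the larger index, while the bound decays with their average. Our formula holds for Weibull tails of shape below $1/2$ and fails from $1/2$ onwards. A second formula covers two classes with any shape below $1$.
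\end{abstract}

\section{Introduction}
Spike trains, trades and social media posts are all recorded as lists of event times. When such a record is to be assigned to one of several models, one needs to know how fast the error probability $P_e(T)$ falls with the recording time $T$.

Decay rates for tests between stochastic processes, including counting processes, have been studied through Hellinger integrals and large deviations \cite{Vajda,Linkov,Kanis}. Pawlak et al.\ \cite{Pawlak} bounded the Bayes risk for spike train classification. For renewal processes, Rong and Solo derived the Laplace transform of the Bhattacharyya bound (BB) \cite{RS21} and its asymptotics for light-tailed inter-event times (IETs) \cite{RS24a}.

The closest work is their paper \cite{RS}, which gives the asymptotic BB for two classes with regularly varying IET tails of indices $\rho_1,\rho_2$. It places the decay exponent of $P_e(T)$ between $(\rho_1+\rho_2)/2$ and $\rho_1+\rho_2$. Whether $P_e(T)$ follows a power law is examined there by simulation, and subexponential tails and multiple classes are left open. We know of no earlier result that identifies the exponent.

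In this paper, we give asymptotic equivalents of $P_e(T)$. For example, if $\rho_1<\rho_2$ and the Kullback--Leibler divergence $D$ of the class 2 IET density from the class 1 density is finite, then
\[
P_e(T)\sim \frac{\pi_2(\rho_2-\rho_1)}{D}\,S_2(T)\ln T,
\]
where $\pi_2$ and $S_2$ are the prior and IET survivor function of class 2. The main theorem allows $M$ classes, needs no smoothness or divergence condition, and also covers slowly varying, lognormal and some Weibull tails. A second theorem shows where its formula breaks down and supplies the replacement.

The underlying idea, that one long gap fills most of the record, is the classical single big jump principle \cite{FKZ,DDS}. It has been applied to defective renewal equations in \cite{AFK} and to renewal counts in \cite{HLN}. The special role of Weibull shape $1/2$, and the use of truncated exponential tilts beyond it, are known for sums and sampled processes \cite{Nagaev,AKS}. The extra difficulty here is that the error event involves a likelihood ratio. The number of IETs that matter typically grows with $T$, and errors under the heavier class must be controlled on the scale of the lighter tail.

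Section \ref{pre} sets up the problem. Section \ref{ser} recalls the BB and introduces the series that replaces it. Section \ref{main} states the results, Section \ref{ex} works out examples, and Section \ref{con} concludes. Proofs are in the Appendix.

\section{Multiclass Classification of Renewal Processes}\label{pre}
Limits are as $T\to\infty$ unless stated otherwise. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ and $g/f$ are eventually bounded. The letter $K$ denotes a positive constant that does not depend on $T$ or on running indices and may change between occurrences.

\subsection{The Renewal Likelihood}
The label $C\in\{1,\dots,M\}$, $M\ge2$, has priors $\pi_k>0$. Given $C=k$, the IETs $X_1,X_2,\dots$ are independent and identically distributed (iid) with density $p_k$ on $(0,\infty)$; we then write $\PP_k$ and $\E_k$. The $M$ distributions are distinct, and their survivor functions $S_k(x)=\int_x^\infty p_k$ are positive. The hazard is $h_k=p_k/S_k$ and the integrated hazard is $H_k=-\ln S_k$.

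We observe those event times $T_n=X_1+\dots+X_n$ that lie in $(0,T]$. Their number is $N$. With $t_n=x_1+\dots+x_n$, the likelihood of $n$ events with IETs $x_1,\dots,x_n$ is
\[
\cL_k=p_k^{\otimes n}\,S_k(T-t_n),\qquad p_k^{\otimes n}=\prod_{r=1}^np_k(x_r),\qquad t_n\le T.
\]
The symbol $\sum_n\int$ means summation over $n\ge0$ and integration over $x_1,\dots,x_n$. For $n=0$ the product is $1$ and there is no integral.

\subsection{The Bayes Error}
For $b\in[0,\infty)^M$ put $\cE(b)=\sum_kb_k-\max_kb_k=\min_j\sum_{k\ne j}b_k$. This function is nondecreasing, homogeneous and superadditive, and
\begin{equation}\label{pair}
\sum_{k\ne j}\min\{b_j,b_k\}\le\cE(b)\le\sum_{i<k}\min\{b_i,b_k\}\quad\text{for every }j.
\end{equation}
The Bayes classifier maximizes $\pi_k\cL_k$. Its error, the smallest of any classifier, is
\[
P_e(T)=\sum_n\int_{t_n\le T}\cE(\pi_1\cL_1,\dots,\pi_M\cL_M).
\]

\section{The Bhattacharyya Bound and an Error Series}\label{ser}
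For two classes and $0<\lambda<1$, write
\[
f_\lambda=p_1^\lambda p_2^{1-\lambda},\qquad G_\lambda=S_1^\lambda S_2^{1-\lambda},\qquad c(\lambda)=\int_0^\infty f_\lambda<1,\qquad c_{12}=c(1/2).
\]
The BB is $P_e(T)\le\sqrt{\pi_1\pi_2}\,B(T)$, where $B(T)=\sum_n\int_{t_n\le T}\sqrt{\cL_1\cL_2}$. A survivor function $S$ is regularly varying with tail index $\rho\ge0$ if $S(tx)/S(x)\to t^{-\rho}$ as $x\to\infty$ for all $t>0$.

\head{Assumption A1.} Each $S_k$ is regularly varying with tail index $\rho_k>0$.

\begin{theorem}\label{old}{\rm\cite{RS}}
For $M=2$ and under A1, $B(T)\sim G_{1/2}(T)/(1-c_{12})$.
\end{theorem}

This remains true whenever $G_{1/2}$ is subexponential. That extension is routine (compare \cite{AFK}), and the Appendix gives a short proof. To describe $P_e(T)$ we need a different quantity:
\begin{equation}\label{Psi}
\Psi(a)=\sum_n\int\cE(a_1p_1^{\otimes n},\dots,a_Mp_M^{\otimes n}),\qquad
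P_*(T)=\Psi\big(\pi_1S_1(T),\dots,\pi_MS_M(T)\big).
\end{equation}
These integrals are unrestricted. Thus $\Psi(a)$ adds up the Bayes risks of the ordinary iid problems of all sample sizes, with class weights $a_k$.

From now on $a_k=\pi_kS_k(T)$. Given $T$ and a pair of classes, label them $1,2$ so that $a_1\ge a_2$, and set
\begin{equation}\label{scale}
u=\ln\frac{a_1}{a_2},\qquad \lambda=\frac1{u+2},\qquad v=\frac1{1-c(\lambda)}.
\end{equation}
For the pair $\{j,k\}$ we write $v_{jk}(T)$ for $v$, and $\Psi_{jk}$ for the two-class series. The next lemma shows that $v$ is the effective number of terms in that series.

\begin{lemma}\label{L1}
$1\le v\le\dfrac{u+2}{2(1-c_{12})}$ and $10^{-3}a_2v\le\Psi_{12}\le e\,a_2v$.
\end{lemma}

\section{Asymptotic Bayes Error}\label{main}
We first state the tail condition and the main theorem, and then treat tails that are too light for it.

\subsection{Subexponential Tails}
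Let $X_r$ be iid with density $g$ and survivor function $S$. Put
\[
Y_r=X_r\one\{X_r\le T\},\qquad \Delta_g(n)=\PP[Y_1+\dots+Y_n>T].
\]
Recall that $g$ is subexponential if $\PP[T_2>T]\sim2S(T)$, or equivalently $\Delta_g(2)=o(S(T))$. We need a version with about $v(T)$ summands, in the spirit of the big-jump domain of \cite{DDS}.

\head{Definition 1.} Let $v(T)\ge1$. The density $g$ is {\it $v$-subexponential} if, for every $\eta>0$,
\[
\sup_{n\ge1}\,e^{-\eta n/v(T)}\Delta_g(n)=o\big(v(T)S(T)\big).
\]

\head{Assumption A2.} For all $j\ne k$, the densities $p_j$, $p_k$ and $(p_j+p_k)/2$ are $v_{jk}$-subexponential.

\begin{lemma}\label{L2}\
\begin{enumerate}
\item[(a)] For bounded $v$, $g$ is $v$-subexponential if and only if it is subexponential.
\item[(b)] Let $S$ be regularly varying with tail index $\rho$. Then $g$ is $v$-subexponential if $\rho=0$, or if $v=O(T^\alpha)$ for some $\alpha<\min\{\rho,1\}$.
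\item[(c)] Let $S\sim e^{-R}$, where $R(x)/\ln x\to\infty$ and eventually $0\le xR'(x)\le\gamma R(x)$ for some $\gamma\in(0,1)$. Then $g$ is $v$-subexponential if $v(T)R(T)=o(T)$.
\item[(d)] A2 holds if every class is lognormal or regularly varying with $\rho_k\ge0$. In particular, A1 implies A2. It also holds if every class is lognormal, Weibull with shape below $1/2$, or regularly varying with $\rho_k\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{T2}
(i) Under A2,
\begin{equation}\label{eqv}
P_e(T)\sim P_*(T).
\end{equation}
The classifier $\tilde C$ that maximizes $\pi_kS_k(T)\prod_{r\le N}p_k(X_r)$ also has error $\sim P_*(T)$.

(ii) If $p_j\le Kp_k$ for all $j,k$, then the following are equivalent: relation (\ref{eqv}), A2, and subexponentiality of $p_1$.
\end{theorem}

To evaluate the series, put
\[
\ell(x)=\ln\frac{S_1(x)}{S_2(x)},\qquad Z(x)=\ln\frac{p_2(x)}{p_1(x)},\qquad D=D(p_2\|p_1)=\int Zp_2.
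\]

\begin{corollary}\label{C1}
Let $M=2$ and assume A2.
\begin{enumerate}
\item[(a)] If $S_1/S_2\to r\in(0,\infty)$, then $P_e(T)\sim\Psi(\pi_1r,\pi_2)S_2(T)$.
\item[(b)] If $S_1/S_2\to\infty$ and $D<\infty$, then $P_e(T)\sim\pi_2S_2(T)\ell(T)/D$.
\item[(c)] If $S_1/S_2\to\infty$ and $q=\int_{\{p_1=0\}}p_2>0$, then $P_e(T)\sim\pi_2S_2(T)/q$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{C2}
Assume A1 with $\rho_1\le\dots\le\rho_M$. Then $P_e(T)=T^{-\rho_2+o(1)}$. If $\rho_1<\rho_2$ and the divergences below are finite, then
\[
P_e(T)\sim(\rho_2-\rho_1)\ln T\sum_{k:\,\rho_k=\rho_2}\frac{\pi_kS_k(T)}{D(p_k\|p_1)}.
\]
For $M=2$, we have $P_e(T)\asymp B(T)$ if and only if $S_1\asymp S_2$.
\end{corollary}

Corollary \ref{C1}(b) has a simple reading. A gap of length about $T$ gives log-likelihood evidence $\ell(T)$ for the heavier class. Each ordinary class 2 IET gives evidence $D$, on average, the other way. So a class 2 record is misclassified when the long gap comes among its first $\ell(T)/D$ IETs.

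\subsection{Weibull-Type Tails}
For lighter tails, the time used up by those $\ell(T)/D$ IETs changes the probability of the long gap appreciably.

\head{Assumption A3.} $M=2$ and $D<\infty$. The hazards are eventually positive and continuously differentiable, and as $x\to\infty$, for some $0<\beta<1$,
\[
\frac{xh_2'(x)}{h_2(x)}\to\beta-1,\qquad \frac{xh_1'(x)}{h_1(x)}=O(1),\qquad\limsup\frac{h_1(x)}{h_2(x)}<1.
\]

After suitable labelling, A3 includes any two distinct Weibull laws with shapes below $1$, and any such law paired with a lognormal. Let $\mu=\E_2X_1$. We now treat $\lambda$ as an unknown, together with $\theta$ and $y$. Put $\tilde p(x)=f_\lambda(x)e^{\theta x}\one\{x\le T/2\}$ and consider
\begin{equation}\label{sad}
\int\tilde p=1,\qquad \theta=h_2(T-y)-\lambda\ell'(T-y),\qquad y\int Z\tilde p=\ell(T-y)\int x\tilde p .
\end{equation}

\begin{theorem}\label{T3}
Under A3, for large $T$ the system (\ref{sad}) has a solution with $\lambda\sim\mu h_2(T)/D$, $\theta\sim h_2(T)$ and $y\sim\mu\ell(T)/D$. For any such solution,
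\begin{equation}\label{wei}
P_e(T)\sim\frac{\pi_2\,\ell(T)}{D}\,G_\lambda(T-y)\,e^{-\theta y}.
\end{equation}
In particular,
\begin{equation}\label{gap}
\ln\frac{P_e(T)}{P_*(T)}=(1+o(1))\frac{\mu h_2(T)\ell(T)}{D}+o(1),
\end{equation}
and $P_e(T)\sim P_*(T)$ if and only if $H_2(T)=o(\sqrt T)$.
\end{theorem}

\section{Examples and a Numerical Comparison}\label{ex}
\subsection{Pareto IETs}
Let $S_k(x)=(\alpha_k/x)^{\beta_k}$ for $x\ge\alpha_k$, with $\alpha_1<\alpha_2$. Put $\gamma=\beta_1/\beta_2$ and $r=(\alpha_1/\alpha_2)^{\beta_1}$. Corollary \ref{C1} gives
\[
P_e(T)\sim\begin{cases}
\dfrac{\pi_2(\beta_2-\beta_1)}{\gamma-1-\ln(\gamma r)}\,(\alpha_2/T)^{\beta_2}\ln T,&\gamma<1,\\[2ex]
(\alpha_2/T)^{\beta_2}\sum_{n\ge1}\min\{\pi_1r^n,\pi_2\},&\gamma=1,\\[1ex]
\dfrac{\pi_1}{1-r}\,(\alpha_1/T)^{\beta_1},&\gamma>1.
\end{cases}
\]
The first line also holds for $\alpha_1=\alpha_2$. It follows that the relative exponent discrepancy $z$ simulated in \cite[Fig.~2]{RS} has limit $-|1-\gamma|/(1+\gamma)$.

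We ran no new simulations, but \cite{RS} reports two Monte Carlo values of $P_e$. Both have $T=2\times10^4$, $\alpha_1=10$, $\beta_1=1$ and equal priors.
\begin{center}
\begin{tabular}{cc|ccc}
$\beta_2$&$\alpha_2/\alpha_1$&Monte Carlo \cite{RS}&Corollary \ref{C1}(b),(c)&Asymptotic BB\\\hline
$2$&$2^{0.6}$&$3.9\times10^{-6}$&$3.2\times10^{-6}$&$3.6\times10^{-5}$\\
$2^{-0.5}$&$2^{0.2}$&$2.1\times10^{-3}$&$1.9\times10^{-3}$&$9.9\times10^{-3}$
\end{tabular}
\end{center}

\subsection{Weibull IETs}
Let $S_1(x)=e^{-rx^\beta}$ and $S_2(x)=e^{-x^\beta}$ with $0<r<1$, and put $A=(1-r)/(r-1-\ln r)$. Theorem \ref{T3} gives
\[
\frac{P_e(T)}{\pi_2AT^\beta e^{-T^\beta}}=\begin{cases}
1+o(1),&0<\beta<1/2,\\
e^A+o(1),&\beta=1/2,\\
\exp\{(1+o(1))A\,\Gamma(1/\beta)T^{2\beta-1}\},&1/2<\beta<1.
\end{cases}
\]
In the last case, (\ref{wei}) determines $P_e(T)$ up to a factor $1+o(1)$.

\section{Conclusions}\label{con}
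For a wide class of heavy-tailed renewal processes, the Bayes error is asymptotically a sum of iid Bayes risks whose priors are weighted by the IET tails. Under regular variation its exponent is the second smallest tail index, and for two classes the BB has the right order only when the tails are comparable. For Weibull-type tails a correction appears exactly when the larger integrated hazard is not $o(\sqrt T)$, and we have determined it.

We have shown A2 to be necessary only for bounded likelihood ratios. Theorem \ref{T3} is limited to two classes with finite divergence. Estimated likelihoods are not treated.

\section*{Appendix. Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Besides Wald's identity, we use the following standard facts.
\begin{itemize}
\item If $g$ is subexponential, then $\PP[T_n>T]\sim nS(T)$ for each $n$. Also, for each $\epsilon>0$, $\PP[T_n>T]\le K_\epsilon(1+\epsilon)^nS(T)$ for all $n,T$ (Kesten's bound) \cite{FKZ}.
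\item If $f$ is locally integrable and regularly varying with exponent $\alpha>-1$, then $\int_0^xf\sim xf(x)/(\alpha+1)$ (Karamata's theorem) \cite{BGT}.
\item A sum of independent $[0,b]$-valued variables with total mean at most $m$ exceeds $T$ with probability at most $(em/T)^{T/b}$ (Chernoff's bound).
\item A random walk with iid steps $\xi$ of positive mean has expected overshoot at most $\E(\xi^+)^2/\E\xi$ over every level $x\ge0$ (Lorden's inequality) \cite{Lorden}.
\end{itemize}

\subsection*{I. Preliminary Lemmas}
{\it Proof of Lemma \ref{L1}.} Since $\lambda\le1/2$, the weighted arithmetic-geometric mean inequality gives $f_\lambda\le2\lambda f_{1/2}+(1-2\lambda)p_2$. Integration gives the upper bound on $v$, and $v\ge1$ is clear. With $W_n=\sum_{r\le n}Z(X_r)\in(-\infty,\infty]$,
\begin{equation}\label{V}
\Psi_{12}=a_2\sum_n\E_2\min\{1,e^{u-W_n}\},\qquad
\E_2\min\{1,e^{u-W_n}\}\le\E_2e^{\lambda(u-W_n)}\le e\,c(\lambda)^n .
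\end{equation}
Hence $\Psi_{12}\le ea_2v$. For $n\le v/2$, the Cauchy--Schwarz inequality and $\E_2e^{-2\lambda W_n}\le1$ give
\[
\tfrac12\le(1-1/v)^n=\E_2e^{-\lambda W_n}\le e^{-1}+\PP_2[W_n\le u+2]^{1/2}.
\]
So at least $v/2$ terms of the sum in (\ref{V}) are at least $e^{-2}(\frac12-e^{-1})^2>2\times10^{-3}$.\done

\noindent{\it Proof of Lemma \ref{L2}.} (a) The case $n=2$ gives necessity. Conversely, $Y_r$ is stochastically smaller than $X_r$ conditioned on $X_r\le T$. So for fixed $n$,
\[
\Delta_g(n)\le\frac{\PP[T_n>T]-\PP[\max_{r\le n}X_r>T]}{(1-S(T))^n}=o(S(T)).
\]
Kesten's bound handles large $n$.

(b) We use $\sup_nn^je^{-\eta n/v}=O(v^j)$ for fixed $j>0$. Let $m=\E Y_1/T=T^{-1}\int_0^T(S(x)-S(T))dx$. If $\rho=0$, Karamata's theorem gives $m=o(S(T))$, and Markov's inequality $\Delta_g(n)\le nm$ suffices.

If $\rho>0$, then $vm=O(T^{-\alpha'})$ for some $\alpha'>0$. Fix $0<\epsilon<\min\{1/2,\alpha'/\rho\}$. Split according to whether $\max_rY_r$ lies above $(1-\epsilon)T$, in $(\epsilon T,(1-\epsilon)T]$, or in $[0,\epsilon T]$. Markov's and Chernoff's bounds give
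\[
\Delta_g(n)\le n[S((1-\epsilon)T)-S(T)]+nS(\epsilon T)\frac{nm}{\epsilon}+(enm)^{1/\epsilon}.
\]
After multiplication by $e^{-\eta n/v}/(vS(T))$, the last two terms tend to $0$ uniformly in $n$. The first is at most $((1-\epsilon)^{-\rho}-1+o(1))/\eta$. Let $\epsilon\to0$.

(c) Fix $1<\kappa<2^{1-\gamma}$ and put $t=\kappa R(T)/T$, so that $tv\to0$. The function $R(x)/x^\gamma$ is nonincreasing beyond some $x_0$. Hence, for large $T$,
\begin{equation}\label{conc}
R(x)\ge2^{1-\gamma}R(T)\frac xT\ \ (x_0\le x\le T/2),\qquad
R(T-s)\ge R(T)\Big(1-\frac sT\Big)\ \ (0\le s\le T/2).
\end{equation}
Let $\Sigma=\sum_{r\le n}X_r\one\{X_r\le T/2\}$. The first inequality and $R(x)/\ln x\to\infty$ give $\int_0^{T/2}e^{tx}S(x)dx\le K$, so $\E e^{t\Sigma}\le e^{Ktn}$. Splitting according to whether none, one or several of the $Y_r$ exceed $T/2$, we get
\begin{align*}
\Delta_g(n)&\le\PP[\Sigma>T]+n\E[S(T-\min\{\Sigma,T/2\})-S(T)]+n^2S(T/2)^2\\
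&\le e^{Ktn-\kappa R(T)}+nS(T)[(1+o(1))e^{Ktn}-1]+Kn^2e^{-2^{1-\gamma}R(T)}.
\end{align*}
Since $tv\to0$, $v=o(T)$ and $R(T)/\ln T\to\infty$, each term satisfies the bound in Definition 1.

(d) By Lemma \ref{L1}, $v_{jk}=O(\ln^2T)$ for the first family, and $v_{jk}=O(T^\alpha)$ with $\alpha<1/2$ for the second. So (b) or (c) applies to each class. If a mixture has a regularly varying component, it is regularly varying and (b) applies. Otherwise define $R$ by $2e^{-R}=e^{-H_j}+e^{-H_k}$, and put $w_i=e^{R-H_i}/2$ for $i=j,k$. These weights sum to $1$, and eventually $xh_i\le H_i/2$. Thus
\[
0\le xR'=\sum_iw_ixh_i\le\tfrac12\Big(R-\sum_iw_i\ln(2w_i)\Big)\le\tfrac12R .
\]
As $R$ lies between $H_j$ and $H_k$, (c) applies.\done

The next lemma transfers Definition 1 to adaptively tilted sequences.

\medskip\noindent{\it Lemma A:} Let $L\ge1$ be an integer. Suppose that each $X_r$ has a conditional density, given $X_1,\dots,X_{r-1}$, that is at most $Lg$. Then $\PP[Y_1+\dots+Y_n>T]\le2\Delta_g(2Ln)$.

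\medskip\noindent{\it Proof.} Generate $X_1,\dots,X_n$ by rejection sampling from one iid stream with density $g$. When the current conditional density is $f$, accept a proposal $x$ with probability $f(x)/(Lg(x))$. Whatever the past, the number of proposals used for $X_r$ is geometric with mean $L$ and is independent of $X_r$. So the total number used is independent of $(X_1,\dots,X_n)$. By Markov's inequality it is at most $2Ln$ with probability at least $1/2$. On that event, $X_1,\dots,X_n$ are among the first $2Ln$ proposals.\done

\noindent{\it Proof of Theorem \ref{old} for subexponential $G_{1/2}$.} Assume $c_{12}>0$, since otherwise $B=G_{1/2}$. As noted in \cite{RS}, $f_{1/2}\le g:=\frac12(h_1+h_2)G_{1/2}$, the density of $G_{1/2}$. Let $T_n$ have steps with density $f_{1/2}/c_{12}$, and let $X$ be independent with density $g$. Then $B(T)=\sum_nc_{12}^n\PP[T_n\le T<T_n+X]$. The part with $X>T$ is $\sim G_{1/2}(T)/(1-c_{12})$. By Lemma A with $L\ge1/c_{12}$, the rest is at most $2\sum_nc_{12}^n\Delta_g(2L(n+1))$. This is $o(G_{1/2}(T))$ by Lemma \ref{L2}(a).\done

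\subsection*{II. Proof of Theorem \ref{T2} and Its Corollaries}
By (\ref{pair}), $P_*\ge\Psi_{jk}$ for every pair. So by Lemma \ref{L1}, a term belonging to a pair, labelled as in (\ref{scale}), is negligible if it is $o(a_2v)$.

\head{Step 1: The lower bound.}
Since $S_k(T-t_n)\ge S_k(T)$,
\begin{equation}\label{low}
P_e\ge P_*-\sum_n\int_{t_n>T}\cE(a_1p_1^{\otimes n},\dots,a_Mp_M^{\otimes n}).
\end{equation}
By (\ref{pair}) and (\ref{V}), the subtracted term is at most the sum over pairs of
\begin{equation}\label{def}
a_2\sum_n\min\{\PP_2[T_n>T],\,e^{1-n/v}\}.
\end{equation}
Lemma \ref{L1} gives $v\le K(1+\ln(1/a_2))$, so $vS_2(T)\to0$. Fix $A>0$. For $n\le Av$, A2 gives
\[
\PP_2[T_n>T]\le nS_2(T)+\Delta_{p_2}(n)=O(vS_2(T))=o(1).
\]
So (\ref{def}) is at most $a_2v(o(1)+Ke^{-A})$. Letting $A\to\infty$ gives $P_e\ge(1-o(1))P_*$.

\head{Step 2: Reduction of the upper bound.}
Let $F=\{X_{N+1}\le T\}$. Then $\{N=n\}\cap F^c=\{T_n\le T,\ X_{n+1}>T\}$, and therefore
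\[
\PP[\tilde C\ne C,\ F^c]=\sum_n\int_{t_n\le T}\cE(a_1p_1^{\otimes n},\dots,a_Mp_M^{\otimes n})\le P_* .
\]
Thus $P_e\le\PP[\tilde C\ne C]\le P_*+\sum_{k\ne j}E_{kj}$, where
\[
E_{kj}=\pi_k\PP_k\big[F,\ a_kp_k^{\otimes N}\le a_jp_j^{\otimes N}\big].
\]

\head{Step 3: The remainder.}

\medskip\noindent{\it Result 1:} For each pair, $E_{12}+E_{21}=o(a_2v)$.

\medskip\noindent{\it Proof.} Let $c_0=\int\min\{p_1,p_2\}\le c(\lambda)$. On $F$ we have $N\ge1$, so both terms vanish if $c_0=0$. Assume $c_0>0$. Fix an integer $L\ge2e^2/c_0$, and put $f=f_\lambda/c(\lambda)$ and $m=\lceil v\rceil$.

Take $\{k,j\}=\{1,2\}$ and $i\ge0$. Let $\sigma$ be the first $n\ge im$ with $a_kp_k^{\otimes n}\le a_jp_j^{\otimes n}$. On $\{\sigma=n\}$,
\[
a_kp_k^{\otimes n}\le(a_1p_1^{\otimes n})^\lambda(a_2p_2^{\otimes n})^{1-\lambda}
=a_2e^{\lambda u}c(\lambda)^nf^{\otimes n}\le a_2e^{1-i}f^{\otimes n}.
\]
Let $Q_{k,i}$ be the law under which $X_r$ has conditional density $f$ for $r\le\sigma$ and $p_k$ for $r>\sigma$. If the event in $E_{kj}$ occurs with $im\le N<(i+1)m$, then $\sigma<(i+1)m$ and $Y_1+\dots+Y_{(i+1)m}>T$. Changing measure on each set $\{\sigma=n\}$ gives
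\begin{equation}\label{block}
E_{kj}\le\frac{a_2}{S_k(T)}\sum_{i\ge0}e^{1-i}q_{k,i},\qquad q_{k,i}=Q_{k,i}[Y_1+\dots+Y_{(i+1)m}>T].
\end{equation}

Put $g=(p_1+p_2)/2$ and $n_i=2L(i+1)m\le4L(i+1)v$. Since $S_2(T)\le KS_1(T)$, A2 with $\eta=1/(32L)$ gives, uniformly in $i$,
\begin{equation}\label{use}
\Delta_g(4n_i)=o(vS_1(T))\,e^{i/2},\qquad\Delta_{p_2}(n_i)=o(vS_2(T))\,e^{i/2}.
\end{equation}
Both $f$ and $p_1$ are at most $Lg$. Lemma A gives $q_{1,i}\le2\Delta_g(n_i)$, so $E_{12}=o(a_2v)$.

For $k=2$ we need a bound on the scale of $S_2$. Put $\delta=e^{-2u}/2$ and $g_\delta=\delta p_1+(1-\delta)p_2$. Then
\[
f_\lambda=e^{2\lambda u}(e^{-2u}p_1)^\lambda p_2^{1-\lambda}\le e^2(e^{-2u}p_1+p_2)\le2e^2g_\delta .
\]
So $f$ and $p_2$ are at most $Lg_\delta$, and $q_{2,i}\le2\Delta_{g_\delta}(n_i)$.

In a sample of size $n$ from $g_\delta$, the component $p_1$ is used with probability at most $n\delta$. Conditionally on the components, Lemma A applies with the bound $2g$. Hence
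\[
\Delta_{g_\delta}(n)\le\Delta_{p_2}(n)+2n\delta\,\Delta_g(4n).
\]
Finally, $S_1(T)\le Ke^uS_2(T)$ and $v\le K(u+2)$ give $n_i\delta S_1(T)\le K(i+1)S_2(T)$. By (\ref{use}), $q_{2,i}=o(vS_2(T))(i+1)e^{i/2}$ uniformly in $i$. Now (\ref{block}) gives $E_{21}=o(a_2v)$.\done

Steps 1--3 prove part (i).

\head{Step 4: Necessity.}
Suppose $p_j\le Kp_k$ for all $j,k$. Then all $u$ and $v$ are bounded and $P_*\asymp S_1(T)$. Each density $g$ in A2 has tail $\asymp S_1$ and is bounded above and below by multiples of $p_1$. So $g$ is subexponential exactly when $\Delta_{p_1}(2)=o(S_1(T))$. By Lemma \ref{L2}(a), A2 is equivalent to subexponentiality of $p_1$.

It remains to deduce this from (\ref{eqv}). As $v$ is bounded, (\ref{def}) is $o(S_1(T))$ by dominated convergence, without A2. By superadditivity of $\cE$, the term $n=1$ allows us to add
\[
\int_0^T\min_k\big\{\pi_kp_k(x)[S_k(T-x)-S_k(T)]\big\}dx\ge\Delta_{p_1}(2)/K
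\]
to the right side of (\ref{low}). So (\ref{eqv}) forces $\Delta_{p_1}(2)=o(S_1(T))$.\done

\noindent{\it Proof of Corollary \ref{C1}.} We evaluate $P_*$; this does not use A2. Part (a) follows from monotonicity and homogeneity of $\Psi$. For (b), $u\sim\ell(T)\to\infty$, and (\ref{V}) gives
\[
\frac{P_*}{a_2u}=\int_0^\infty\E_2\min\{1,e^{u-W_{\lfloor tu\rfloor}}\}\,dt .
\]
By the law of large numbers, the integrand tends to $\one\{t<1/D\}$ for $t\ne1/D$. By (\ref{V}) and Lemma \ref{L1} it is at most $Ke^{-t/K}$. So the integral tends to $1/D$. For (c), monotone convergence gives $P_*/a_2\to\sum_n\PP_2[W_n<\infty]=\sum_n(1-q)^n$.\done

\noindent{\it Proof of Corollary \ref{C2}.} By (\ref{pair}), $\sum_{k\ge2}\Psi_{1k}\le P_*\le\sum_{j<k}\Psi_{jk}$. Lemma \ref{L1} gives $\Psi_{jk}=T^{-\rho_k+o(1)}$ for $j<k$. This proves the first claim and shows that pairs with $\rho_k>\rho_2$ are negligible.

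Let $\rho_1<\rho_2$. A pair with $\rho_j=\rho_k=\rho_2$ has $u=o(\ln T)$, so $\Psi_{jk}=o(S_k(T)\ln T)$. The remaining terms $\Psi_{1k}$ are evaluated as in Corollary \ref{C1}(b).

For $M=2$, Theorem \ref{old} and Lemma \ref{L1} give $P_e/B\asymp ve^{-u/2}$. This is bounded above, and is bounded away from $0$ exactly when $u$ is bounded.\done

\subsection*{III. Proof of Theorem \ref{T3}}
Write $H=H_2(T)$ and $h=h_2(T)$. By A3, $h_2$ is regularly varying with exponent $\beta-1$. Hence $Th\sim\beta H$ and $\ell(T)\asymp H=T^{\beta+o(1)}$. On $[T/2,T]$ we have $0<\ell'\le Kh$ and $|h_k'|\le Kh/T$. For $x$ beyond some $x_0$, we have $0\le\ln(h_2/h_1)\le K\ln x$. There, $Z=\ln(h_2/h_1)-\ell$ satisfies $-H_2\le Z\le0$.

\head{Step 1: The tilt.}
Fix $\beta<\gamma<1$ and $1<\kappa<2^{1-\gamma}$, and put $\zeta=(1-\kappa2^{\gamma-1})/2\in(0,1/4)$. Call $(\lambda',\theta')$ {\it admissible} if $0\le\lambda'\le\zeta$ and $0\le\theta'\le\kappa H/T$, with $f_0=p_2$. After enlarging $x_0$, (\ref{conc}) holds with $R=H_2$. It gives $\theta'x\le(1-2\zeta)H_2(x)$ on $[x_0,T/2]$. So for admissible pairs and $x\le T/2$,
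\begin{equation}\label{dom}
f_{\lambda'}(x)e^{\theta'x}\le\bar g(x),\qquad G_{\lambda'}(x)e^{\theta'x}\le Ke^{-\zeta H_2(x)},
\end{equation}
where $\bar g=2(p_2+f_\zeta)$ below $x_0$ and $\bar g=h_2e^{-\zeta H_2}$ above it. Since $\E_2|Z|<\infty$ and $\E_2e^{-Z}\le1$,
\[
\int\big(1+x^2+|Z|+(Z^-)^2\big)\bar g<\infty .
\]

Let $p'=f_{\lambda'}e^{\theta'x}\one\{x\le T/2\}$. Uniformly over admissible pairs with $\lambda'/h$ in a compact subset of $(0,\infty)$, dominated convergence gives
\begin{equation}\label{mom}
\begin{gathered}
\int xp'\to\mu,\qquad\int Zp'\to D,\qquad\int(x^2+Z^2)p'=o(1/h),\\
\int p'=1+\mu\theta'-D\lambda'+o(h).
\end{gathered}
\end{equation}
The third relation uses $\lambda'(Z^+)^2e^{-\lambda'Z^+}\le\min\{Z^+,\lambda'(Z^+)^2\}$. The last uses the mean value theorem and $S_2(T/2)=o(h)$.

Consider the continuous map $(\lambda,\theta,y)\mapsto(\hat\lambda,\hat\theta,\hat y)$ given by
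\[
\hat\theta=h_2(T-y)-\lambda\ell'(T-y),\quad
\hat\lambda=\lambda+\frac{\int\tilde p-1+\mu(\hat\theta-\theta)}{D},\quad
\hat y=\ell(T-y)\frac{\int x\tilde p}{\int Z\tilde p}.
\]
Measure the three coordinates in units of $\mu h/D$, $h$ and $\mu\ell(T)/D$. Fix $\epsilon_0\in(0,1)$ with $(1+\epsilon_0)\beta<1$. By (\ref{mom}), the map converges uniformly on $[1-\epsilon_0,1+\epsilon_0]^3$ to the constant $(1,1,1)$. Brouwer's theorem gives a fixed point for large $T$. It solves (\ref{sad}) and has the stated asymptotics.

Fix any such solution. Since $H-H_2(T-y)\sim hy\sim\theta y$,
\begin{equation}\label{J}
J:=\theta y-\ln G_\lambda(T-y)=\theta y+H_2(T-y)-\lambda\ell(T-y)=H-(1+o(1))\frac{\mu h\ell(T)}D .
\end{equation}
In particular, $J\sim H$.

\head{Step 2: A renewal estimate.}
Under $\tE$, let the $X_r$ be iid with density $\tilde p$ and mean $\tilde\mu$. Put
\[
\omega=\ell'(T-y),\qquad\xi_r=Z(X_r)+\omega X_r,\qquad\Xi_n=\sum_{r\le n}\xi_r,\qquad m=\tE\xi_1\to D .
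\]
By (\ref{sad}), $w:=\ell(T-y)+\omega y=my/\tilde\mu\sim\ell(T)$. Define $\phi(x)=\min\{e^{\lambda x},e^{-(1-\lambda)x}\}$ and
\[
\psi_0(z)=\frac{1-e^{-\lambda z}}{\lambda m},\qquad\psi_1(z)=\sum_n\tE\phi(\Xi_n-z),\qquad\psi_2(z)=\sum_n(n+1)\tE\phi(\Xi_n-z).
\]

\noindent{\it Lemma B:} For all real $z$, $\lambda\psi_2(z)\le K(|z|+w)$. If $z\sim w$, then
\[
\psi_1(z)=\psi_0(w)+o(w),\qquad\lambda m\psi_2(z)=w/m-\psi_0(w)+o(w).
\]

\noindent{\it Proof.} Let $U(x)=\sum_n\tE\one\{\Xi_n\le x\}$. By (\ref{dom}),
\[
\tE e^{-\zeta\xi_1/2}\le\tE e^{-\zeta Z(X_1)/2}\to c(\zeta/2)<1.
\]
Since $\phi(x)\le e^{-\zeta x/2}$, both $U(x)$ and $\psi_1(x)$ are at most $Ke^{\zeta x/2}$ for all $x$.

For $x\ge0$ let $\sigma_x=\min\{n:\Xi_n>x\}$. The strong Markov property gives $\tE\sigma_x\le U(x)\le\tE\sigma_x+U(0)$. Wald's identity, Lorden's inequality and (\ref{mom}) give $x\le m\tE\sigma_x\le x+o(1/\lambda)$. The truncated steps $\min\{\xi_r,\sqrt w\}$ have mean tending to $D$. Wald's identity for them gives $\tE\sigma_x\le(x+\sqrt w)/(D+o(1))$. Therefore, uniformly in real $x$,
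\begin{equation}\label{U}
0\le U(x)-x^+/m\le o(1)\min\{x^++w,1/\lambda\}.
\end{equation}

Now $\psi_1(z)=-\int\phi'(x-z)U(x)dx$, where $\int|\phi'|=2$ and $|\phi'(x)|\le e^{-x/2}$ for $x>0$. So, uniformly in $z\ge0$,
\[
\psi_1(z)=\psi_0(z)+o(1)\min\{z+w,1/\lambda\}.
\]
Also $\psi_2(z)=\int\psi_1(z-x)U(dx)$. Use the last display for $x\le z$ and the exponential bound on $\psi_1$ for $x>z$. Uniformly in real $z$, this yields
\begin{align*}
\lambda m\psi_2(z)&=\int_{x\le z}(1-e^{-\lambda(z-x)})U(dx)+o(|z|+w)\\
&=\int_0^\infty\lambda e^{-\lambda t}U(z-t)dt+o(|z|+w).
\end{align*}
By (\ref{U}), this equals $z^+/m-\psi_0(z^+)+o(|z|+w)$. The claims follow because $0\le\psi_0'\le1/m$ on $[0,\infty)$.\done

\head{Step 3: Records with one long gap.}
The events cut $(0,T]$ into gaps, of which the last is censored. Call a gap {\it long} if it exceeds $T/2$. There is at most one such gap.

For a record with a long gap, let $X_1,\dots,X_n$ be the complete gaps that are not long. Put $b=0$ if the long gap is the censored one. Otherwise let $b$ be the length of the censored gap; the long gap then has $n+1$ possible positions. In both cases the long gap has length $T-s$, where $s=X_1+\dots+X_n+b<T/2$.

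Let $Q$ be the measure on $(n,X_1,\dots,X_n,b)$ whose $n$th component is
\[
\tilde p^{\otimes n}\otimes\big[\delta_0(db)+(n+1)hG_\lambda(b)e^{\theta b}\one\{0<b\le T/2\}db\big],
\]
with no restriction on $s$. Here $\delta_0$ is the unit mass at $0$. Put $\Lambda_0=\Xi_n-w+d(b)$, where
\[
d(b)=\ln\frac{\pi_2}{\pi_1}+\omega b-\ell(b)+\one\{b>0\}\ln\frac{h_2(T)}{h_1(T)},\qquad|d(b)|\le K(b+\ln T).
\]

With $\Lambda=\ln(\pi_2\cL_2/\pi_1\cL_1)$, we have
\[
\min\{\pi_1\cL_1,\pi_2\cL_2\}=(\pi_1\cL_1)^\lambda(\pi_2\cL_2)^{1-\lambda}\phi(\Lambda).
\]
Taylor expansion at $s=y$, the second equation in (\ref{sad}), and A3 give, uniformly in $0\le s<T/2$,
\begin{align*}
\theta s-\ln G_\lambda(T-s)&=J+O(h(s-y)^2/T),\\
\Lambda&=\Lambda_0+O(h(s-y)^2/T)+O(s/T),\\
\ln\big[(h_1^\lambda h_2^{1-\lambda})(T-s)/h\big]&=O(s/T)+O(\lambda\ln T).
\end{align*}
Since $\ln\phi$ is $1$-Lipschitz, the records with a long gap and $s$ in a set $I\subset[0,T/2)$ contribute to $P_e$ the amount
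\begin{equation}\label{rep}
\pi_2e^{-J}\int_{s\in I}\chi\,\phi(\Lambda_0)\,dQ,\qquad\text{where }|\ln\chi|\le K\frac{h(s-y)^2+s}{T}+o(1).
\end{equation}

\noindent{\it Result 2:} $\int\phi(\Lambda_0)dQ\sim\ell(T)/D$.

\medskip\noindent{\it Proof.} The integral equals
\[
\psi_1(w-d(0))+h\int_0^{T/2}\psi_2(w-d(b))G_\lambda(b)e^{\theta b}db .
\]
For fixed $b$, we have $d(b)=o(w)$ and $G_\lambda(b)e^{\theta b}\to S_2(b)$. Also $\int S_2=\mu$ and $h\mu\sim\lambda m$. Lemma B and dominated convergence, justified by (\ref{dom}), give the value $\psi_0(w)+[w/m-\psi_0(w)]+o(w)$.\done

\head{Step 4: Localization.}

\medskip\noindent{\it Result 3:} For small fixed $\epsilon>0$, $\int_{s\le\epsilon T}\chi\phi(\Lambda_0)dQ\sim\ell(T)/D$.

\medskip\noindent{\it Proof.} For a nonzero integer $j$, let $I_j=\int_{|s-y-j|\le1}\phi(\Lambda_0)dQ$. With a small fixed $\eta>0$, put
\[
\delta=\frac{\eta\lambda j}{y+|j|},\qquad t=\frac{\delta m}{\tilde\mu}-\frac{\delta^2}{\lambda}.
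\]
Then $|t|\le K|\delta|\le K\eta\lambda$. The segment from $(\lambda,\theta)$ to $(\lambda+\delta,\theta+t-\delta\omega)$ is admissible, with first coordinate $\asymp h$. Taylor's formula and (\ref{mom}) give, uniformly in $j$,
\[
\tE e^{-\delta\xi_1+tX_1}=1-\delta m+t\tilde\mu+o(\delta^2/\lambda)\le1-\frac{\mu\delta^2}{2\lambda}\le1-T^{-4}.
\]
We have $\phi(\Lambda_0)\le e^{-\delta\Lambda_0}$ and $\one\{|s-y-j|\le1\}\le2e^{t(s-y-j)}$. Also $G_\lambda e^{\delta\ell}=G_{\lambda+\delta}$ and $\delta\ln T\to0$. Therefore
\[
I_j\le Ke^{\delta w-t(y+j)}\sum_n(n+1)(1-T^{-4})^n\Big[1+\int_0^{T/2}G_{\lambda+\delta}(b)e^{(\theta+t-\delta\omega)b}db\Big].
\]
The bracket is bounded, by (\ref{dom}). Since $w=my/\tilde\mu$,
\[
\delta w-t(y+j)\le-\Big(\frac{\eta m}{\tilde\mu}-\eta^2\Big)\frac{\lambda j^2}{y+|j|}.
\]
So there is a constant $\eta'>0$ with
\begin{equation}\label{Ij}
I_j\le KT^8\exp\Big\{-\frac{2\eta'hj^2}{y+|j|}\Big\}.
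\end{equation}

If the $j$th strip meets $\{s\le\epsilon T\}$, then $y+|j|\le2\epsilon T$ for large $T$. For small $\epsilon$, (\ref{rep}) then gives $\chi\le K\exp\{\eta'hj^2/(y+|j|)\}$ on that strip.

Put $\tau=\sqrt T+1/h$. Since $y\asymp hT$, we have $hj^2/(y+|j|)\ge|j|/(K\tau)$ for $|j|\ge\tau$. Sum (\ref{Ij}) over $|j|\ge\tau\ln^2T$. This shows that the region $|s-y|>\tau\ln^2T$ contributes $o(1)$ to the integrals in both Result 2 and Result 3. On the remaining region, $s/T\to0$ and
\[
h(s-y)^2/T\le2\big(h+1/(hT)\big)\ln^4T\to0 .
\]
So $\chi\to1$ uniformly there, and Result 2 finishes the proof.\done

\head{Step 5: The other records.}
Take $\theta'=\kappa H/T$ and $\lambda'=2\mu\theta'/D$. By (\ref{mom}), $\int p'\le1-1/T$ for large $T$. Bound the integrand of $P_e$ by $\cL_1^{\lambda'}\cL_2^{1-\lambda'}$.

The gaps of a record sum to $T$. So by (\ref{dom}), the records with no long gap contribute at most
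\[
Ke^{-\theta'T}\sum_n(1-1/T)^n=KTe^{-\kappa H}.
\]
Similarly, those with a long gap and $s>\epsilon T$ contribute at most
\[
KT^2\sup_{\epsilon T<s<T/2}e^{-\theta's}G_{\lambda'}(T-s)\le KT^2\exp\{-H[1-\lambda'+(\kappa-1)\epsilon]\},
\]
where we used $G_{\lambda'}\le S_2^{1-\lambda'}$ and (\ref{conc}). Both bounds are $o(e^{-J})$, because $J\sim H=T^{\beta+o(1)}$.

Together with (\ref{rep}) and Result 3, this gives $P_e\sim\pi_2e^{-J}\ell(T)/D$, which is (\ref{wei}). The proof of Corollary \ref{C1}(b) shows that $P_*\sim\pi_2e^{-H}\ell(T)/D$, so (\ref{J}) gives (\ref{gap}). The last claim follows from $h\ell(T)\asymp H^2/T$.\done

\end{document}
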